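# On the *a posteriori* Rigidity of Non-normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ristad and Yianilos showed that the class probability functions of a normal mixture say almost nothing about where its components lie. We ask whether any other density behaves this way. Fix a positive continuous density on $\mathbb R^d$ and form mixtures of its affine images.

We prove that, unless the density is normal, almost every such mixture with $k\ge\max\{2,d(d+3)/4\}$ classes is locally determined by its class functions. With one more class it is determined uniquely. No differentiability, symmetry or moment assumption is needed. The first bound is optimal in every dimension, and the second is optimal whenever $d(d+3)/4$ is an integer greater than one. Thus *a posteriori* degeneracy characterizes the normal distribution.

**Keywords:** *Class Equivalence, Identifiability, Characterizations of the Normal Distribution, Location-Scatter Families, Maximum Mutual Information (MMI).*

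## 1 Introduction

A *shape* is a positive continuous probability density $g$ on $\mathbb R^d$. Each invertible affine map $G$ gives a density $g_G(x)=|\det G|\,g(Gx)$. A *mixture of shape $g$* is a list of components $g_{G_1},\dots,g_{G_k}$ with positive mixing coefficients $m_i$ that sum to one. Its *class functions* are

$$p(\omega_i|x)=\frac{m_i\,g_{G_i}(x)}{\sum_j m_j\,g_{G_j}(x)}.$$

Normal mixtures are one example. Student, skew-normal and independent-component models with fixed shape parameters are others.

Ristad and Yianilos [8] call two mixtures *class equivalent* if they have the same class functions. They prove that every normal mixture is class equivalent to one whose means lie in any prescribed ball. Their reweighting method rests on this fact, and the same freedom underlies the equivalence of Gaussian and log-linear classifiers [6]. They remark that some other families may be degenerate too, while families with varying support need not be. This suggests a converse question:

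> Among all shapes, is *a posteriori* degeneracy peculiar to the normal one?

With two classes it is not. In the plane let $g(y,z)\propto e^{-y^2/2-z^4}$, and write $G_ix=(y_i(x),z_i(x))$. The class functions depend on $y_1,y_2$ only through $y_1^2-y_2^2$. A small hyperbolic rotation of $(y_1,y_2)$ therefore changes both components and, once the mixing coefficients are adjusted, leaves the class functions alone. So we must also ask:

> How many classes does it take to remove the degeneracy of every non-normal shape?

The answer is

$$k_0=\max\{2,\lceil D/2\rceil\},\qquad D=d(d+3)/2.$$

Theorem 1 shows that, for any non-normal shape, almost every mixture with at least $k_0$ classes is isolated in its equivalence class. Theorem 2 shows that with more than $k_0$ classes it is the only member. The conditional law of the label then determines the law of the observations. Theorem 3 shows that $k_0$ cannot be lowered, and that the extra class is needed when $d\ge4$ and $d\equiv0,1\pmod 4$.

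The closest earlier work we know concerns exponential families preserved by a group. The one-parameter case is treated by Ferguson [5] and by Borges and Pfanzagl [3]. Invariant natural exponential families on $\mathbb R^d$ are studied in [4, 7], and the associated geometry by Shima [9]. Our proposition 2 belongs to this circle of ideas, and we claim little novelty for it. In those works an exponential family is given in advance. Here we know only that finitely many densities admit a common deformation, of unspecified form. Atoui and Cohen [1] recently treated a different inverse problem for elliptical class functions, namely when they depend on a single Mahalanobis distance. Our counting argument adapts the stationarity lemma of Blomenhofer and Casarotti [2], who trace it to Ådlandsvik and Nenashev.

We end this section by putting class equivalence in the form we will use. Two mixtures are class equivalent exactly when $m_i'g_{G_i'}=e^{-h}m_ig_{G_i}$ for all $i$, with a single function $h$. We call $h$ the *tilt*. Writing $\phi=-\log g$, this implies

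$$\phi\circ G_i'=\phi\circ G_i+h+\text{const}_i,\qquad i=1,\dots,k. \tag{1}$$

Conversely, if Eq. 1 holds then exactly one choice of the $m_i'$ absorbs the constants, as in proposition 1 of [8]. We may therefore ignore the mixing coefficients and work modulo additive constants.

## 2 The Tilts That a Shape Can Absorb

This section shows that an infinitesimal tilt shared by two components in general position is a polynomial. It then limits the linear and quadratic tilts available to a non-normal shape.

Let $\mathcal A$ be the group of invertible affine maps, an open subset of $\mathbb R^{d^2+d}$. "Almost every" (a.e.) refers to Lebesgue measure on $\mathcal A$ or its powers.

Let $\mathcal D$ be the space of distributions on $\mathbb R^d$ modulo constants. Its points are separated by *test functions*, by which we mean smooth compactly supported functions of integral zero. Let $P\subset\mathcal D$ be the polynomials, and $P_p$ those of degree at most $p$. Thus $\dim P_1=d$ and $\dim P_2=D$.

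We write $uG$ for $u\circ G$. An affine vector field $X(x)=Ax+b$ acts by $Xu=X\cdot\nabla u$, and its flow $e^{tX}\in\mathcal A$ satisfies

$$ue^{tX}-u=\int_0^t(Xu)e^{sX}\,ds. \tag{2}$$

This also holds before constants are discarded. It holds pointwise if $u$ is continuous and $Xu$ is a polynomial.

The stabilizer $K$ of $\phi\in\mathcal D$ is closed, so the set of components $M=\{\phi G\}\cong K\backslash\mathcal A$ is a smooth manifold. Its null sets correspond to those of $\mathcal A$, and pairing with a test function is smooth on $M$. By Eq. 2, $X\phi=0$ exactly when $X$ is tangent to $K$. The tangent space at $f\in M$ is therefore

$$T_f=\{Xf: X\text{ affine}\}\subset\mathcal D.$$

Put $T=T_\phi$ and $U=T\cap P$. Then $T_{\phi G}=TG$ and $\dim T\le d^2+d$.

By Eq. 1, the equivalence classes of mixtures are the fibers of

$$\Phi:M^k\to\mathcal D^{k-1},\qquad \Phi(f_1,\dots,f_k)=(f_2-f_1,\dots,f_k-f_1).$$

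**Definition 1** *A mixture $(f_1,\dots,f_k)\in M^k$ is* determined *if it is the only point of its fiber, and* locally determined *if it is an isolated point of its fiber. It is* rigid *if $T_{f_1}\cap\dots\cap T_{f_k}=0$.*

The kernel of $d\Phi$ is isomorphic to this intersection. At a rigid mixture we can therefore choose $k\dim M$ linear functionals, built from test functions, whose composition with $\Phi$ is a local diffeomorphism. Hence rigid mixtures form an open set and are locally determined.

**Proposition 1** *For $k\ge2$ and a.e. $(G_1,\dots,G_k)$, we have $\bigcap_iTG_i=\bigcap_iUG_i$.*

**proof:** We first claim that if $uG$ lies in a finite-dimensional space $F$ for a set of $G$ of positive measure, then $u\in P$. Choose such an $F$ of least dimension, and let $Z=\{G:uG\in F\}$. For $R$ near the identity, $Z\cap ZR$ has positive measure, and on this set $uG\in F\cap FR$. Minimality gives $FR=F$.

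So $F$ is invariant under the identity component of $\mathcal A$, and each $\partial_i$ acts on it. The dilation $x\mapsto2x$ conjugates $\partial_i|_F$ to twice itself, so $\partial_i|_F$ is nilpotent. Thus $F\subset P$, which proves the claim.

Next we show that if $E,F$ are finite-dimensional and $E\cap P=0$, then $EG\cap F=0$ for a.e. $G$. Take a counterexample with $n=\dim E$ least. Then $L(G)=E\cap FG^{-1}$ is nonzero on a set $Z$ of positive measure. By minimality, each fixed proper subspace of $E$ meets $L(G)$ trivially for a.e. $G$. Choosing $G_1,\dots,G_n$ in turn, we find that $\sum_iL(G_i)=E$ for a.e. tuple in $Z^n$.

Hence $E\subset\sum_iFG_i^{-1}$ on a set of tuples of positive measure. Substitute $G_i=GR_i$. By Fubini's theorem there are fixed $R_i$ such that $EG\subset\sum_iFR_i^{-1}$ for a set of $G$ of positive measure. The first claim gives $E\subset P$, a contradiction.

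Finally write $T=U\oplus E$, choose $p$ with $U\subset P_p$, and take $F=T+P_p$. If $u\in U$, $e\in E$ and $(u+e)G\in T$, then $eG\in F$. For a.e. $G$ this forces $e=0$. So $TG_1\cap TG_2\subset P$ for a.e. pair, and the polynomials in $TG_i$ are exactly $UG_i$. □

For the normal shape $T=P_2$. The next two propositions show how far every other shape falls short of this.

**Proposition 2** *If $P_1\subset T$, then $g$ is normal.*

**proof:** Choose fields $X_\theta$, linear in $\theta\in\mathbb R^d$, with $X_\theta\phi=\theta\cdot x$. By Eq. 2, $\phi e^{X_\theta}=\phi+\eta(\theta)\cdot x$, where $\eta$ is smooth and $\eta(\theta)=\theta+O(|\theta|^2)$. Inverting $\eta$ gives a smooth family $G(\theta)$ with $g_{G(\theta)}\propto e^{\theta\cdot x}g$ for small $\theta$. In particular $\kappa(\theta)=\log\int e^{\theta\cdot x}g$ is finite near $0$.

For $v\ne0$, the skewness of $v\cdot x$ under the tilted density is

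$$s(\theta,v)=\frac{\kappa'''(\theta)[v,v,v]}{\kappa''(\theta)[v,v]^{3/2}}.$$

That density is an affine image of $g$, so $s(\theta,v)=s(0,B(\theta)v)$ with $B(\theta)$ smooth and invertible. The chain rule gives, locally,

$$|\nabla_\theta s|\le C|\nabla_vs|. \tag{3}$$

If $s(0,\cdot)\equiv0$, then $\kappa'''$ vanishes near $0$ and $g$ is normal. Otherwise $s(0,\cdot)$, being odd and invariant under positive scaling, attains a maximum $\gamma>0$ at some $e$. Scale $e$ so that $\kappa''(0)[e,e]=1$, and put

$$a(t)=\kappa''(te)e,\qquad \sigma^2=a\cdot e,\qquad \rho=(\sigma^2)'/\sigma^2,\qquad \xi=a'-\rho a.$$

At $(te,e)$ we compute

$$\nabla_vs=3\sigma^{-3}\xi,\qquad \nabla_\theta s=\sigma^{-3}\left(a''-\tfrac32\rho a'\right).$$

Thus $\xi(0)=0$, and Eq. 3 gives $a''=\frac32\rho^2a+O(|\xi|)$. Taking the inner product with $e$ gives $\rho'=\frac12\rho^2+O(|\xi|)$. Therefore

$$\xi'=a''-\rho'a-\rho a'=O(|\xi|),$$

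and $\xi\equiv0$ near $0$ by Gronwall's inequality.

Now $\rho'=\rho^2/2$ and $\rho(0)=\gamma$, so $\frac{d^2}{dt^2}\kappa(te)=(1-\gamma t/2)^{-2}$. This identifies the law of $e\cdot x$ as a shifted gamma law. Such a law is supported on a half-line, which contradicts $g>0$. □

**Proposition 3** *If $\dim(T\cap P_2)\ge D-1$, then $g$ is normal.*

**proof:** Let $\mathfrak h=\{X:X\phi\in P_2\}$. This is a Lie algebra, since affine fields preserve $P_2$. For $q\in P_2$ put

$$W_q=\{X(\phi+q):X\in\mathfrak h\}\subset P_2.$$

The set $Q=\{q:\dim W_q\ge D-1\}$ contains $0$, and its complement is defined by the vanishing of minors. So $Q$ is open and dense.

*Step 1: the fields of $\mathfrak h$ span $\mathbb R^d$ at some point.* Suppose their greatest rank is $r<d$. This rank is attained on a dense open set.

For $q$ with positive definite quadratic part, let $\mu,\Sigma$ be the mean and covariance of the density proportional to $e^{-\phi-q}$. The derivative of $\mu$ with respect to the linear part of $q$ is $-\Sigma$, so $q\mapsto\mu$ is an open map. We may therefore choose such a $q\in Q$ for which the rank at $\mu$ is $r$.

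By Frobenius' theorem there is a smooth function $\zeta$ near $\mu$, with $\nu=\nabla\zeta(\mu)\ne0$, such that $X\cdot\nabla\zeta=0$ for all $X\in\mathfrak h$. For $X=Ax+b$ in $\mathfrak h$ set $w=X(\mu)$ and $S=A\Sigma+\Sigma A^t$. Evaluating and differentiating the identity at $\mu$ gives $\nu\cdot w=0$ and $A^t\nu=-\nabla^2\zeta(\mu)w$. Hence

$$\nu\cdot w=0,\qquad \nu^tS\nu=-2w^t\nabla^2\zeta(\mu)\Sigma\nu.$$

These are independent linear conditions, so the pairs $(w,S)$ span at most $D-2$ dimensions.

For every quadratic $u$ we have Stein's integration by parts identity

$$\operatorname{Cov}\big(X(\phi+q),u\big)=E[Xu]. \tag{4}$$

To verify it, substitute $e^{tX}x$ for $x$ in $\int ue^{-\phi-q}$ and differentiate at $t=0$. By Eq. 2 the exponent changes by a quadratic depending smoothly on $t$, so the factor $e^{-q}$ justifies differentiation under the integral. The result is $E[Xu]=E[u\,X(\phi+q)]-E[u]\operatorname{tr}A$, and the case $u=1$ identifies $\operatorname{tr}A$ as $E[X(\phi+q)]$.

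If $(w,S)=0$, the right side of Eq. 4 vanishes for all quadratic $u$. Taking $u=X(\phi+q)$ then shows that this quadratic is constant. So $\dim W_q\le D-2$, a contradiction.

*Step 2: reduction to lines.* Choose $d$ fields of $\mathfrak h$ whose determinant is not identically zero, and let $\Omega$ be the set where it is nonzero. By Cramer's rule $\nabla\phi$ is a rational function on $\Omega$, so $\phi$ is smooth there.

Suppose all third derivatives of $\phi$ vanish on $\Omega$. Then this rational function is affine, and $\phi$ differs from one quadratic by a locally constant function on $\Omega$. Since $\Omega$ is dense and has finitely many components, continuity makes $\phi$ quadratic, and we are done.

Otherwise $\partial_e^3\phi(x_0)\ne0$ for some direction $e$ and all $x_0$ in a nonempty open subset of $\Omega$. We will show that $\phi$ is a polynomial of degree at most three on each whole line $x_0+\mathbb Re$. Its degree there is then exactly three, so $g$ has infinite integral on each of these lines. This contradicts Fubini's theorem.

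*Step 3: $\phi$ is cubic on such a line.* Choose $x_1=x_0+\epsilon e$ so that the segment $[x_0,x_1]$ lies in $\Omega$ and $\partial_e^2\phi$ is strictly monotone on it. The gradient of a quadratic can be prescribed at two points, so some $q$ makes $x_0$ and $x_1$ critical points of $\phi+q$.

Then $\partial_e^2(\phi+q)$ is strictly monotone with mean zero on the segment, and so is nonzero at both ends. Adding to $q$ a large multiple of the squared distance from the line makes both critical points nondegenerate. They persist under small changes of $q$. Thus there are $q'\in Q$ for which $\phi+q'$ has critical points $y_0,y_1$ arbitrarily near $x_0,x_1$, with invertible Hessians $H_0,H_1$. Pointwise limits preserve the bound on the degree, so it suffices to treat the line through $y_0$ and $y_1$.

Put $v=y_1-y_0$. The map $u\mapsto(\nabla u(y_0),\nabla u(y_1))$ takes $P_2$ onto $\mathbb R^{2d}$, so the image of $W_{q'}$ has codimension at most one. That image therefore contains a nonzero vector $(a_0H_0v,a_1H_1v)$ with $a_0,a_1\in\mathbb R$.

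Let $u=X(\phi+q')$ produce this vector. At the critical points $\nabla u(y_i)=H_iX(y_i)$, so $X(y_i)=a_iv$. Since $X$ is affine,

$$X(y_0+tv)=\alpha(t)v,\qquad \alpha(t)=a_0+(a_1-a_0)t\not\equiv0.$$

The flow of $X$ thus preserves the line. By Eq. 2, the function $\psi(t)=(\phi+q')(y_0+tv)$ satisfies $\alpha\psi'=\pi$ wherever $\alpha\ne0$, for a polynomial $\pi$ of degree at most two. A zero of $\alpha$ must be a zero of $\pi$, since otherwise $\psi$ would have a logarithmic singularity. Hence $\psi$ is a polynomial of degree at most three. □

## 3 *A Posteriori* Rigidity

By proposition 3, each component of a non-normal mixture imposes at least two conditions on the $D$ quadratic tilts. This suggests the bound $D/2$. We must still show that different components impose enough independent conditions, and that no tilt of higher degree survives. One count, modeled on lemma 3.2 of [2], serves both purposes.

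Let $(V,V')$ be either $(P_p,P_{p-1})$ or $(P_p/P_{p-1},0)$. Every proper $\mathcal A$-invariant subspace of $V$ lies in $V'$. Indeed, an invariant subspace containing a polynomial of degree $p$ contains its leading form, by dilation. It then contains all forms of degree $p$, by irreducibility under $GL_d$, and all their derivatives.

Dimensions of sums and intersections of subspaces $WG_i\subset V$ are given by ranks of matrices polynomial in the $G_i$. They are therefore constant almost everywhere.

**Proposition 4** *Let $W\subset V$ have codimension $c$, and suppose that $WG_1\cap\dots\cap WG_k\not\subset V'$ for a.e. tuple. Then*

$$\dim W\ge\sum_{i=1}^k\min\{c,i\}. \tag{5}$$

**proof:** Write $I(G_1,\dots,G_j)=\bigcap_{i\le j}WG_i$. Let $t_j$ be its a.e. dimension, and put $\delta_j=t_j-t_{j+1}$. Composing with $G_{j+1}^{-1}$ shows that, almost everywhere,

$$\delta_j=\dim\big((W+I(G_1,\dots,G_j))/W\big).$$

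Thus $c\ge\delta_1\ge\delta_2\ge\dots\ge0$.

Suppose $\delta_j=\delta_{j+1}<c$ for some $j\le k$. Inclusion and equality of dimensions give, almost everywhere,

$$W+I(G_1,\dots,G_j)=W+I(G_1,\dots,G_{j+1})=W+I(G_2,\dots,G_{j+1}).$$

After $j$ repetitions all the arguments have been replaced. By Fubini's theorem, $W+I(G_1,\dots,G_j)$ is then a.e. equal to one proper subspace $W'$.

For each fixed $G$, replacing $G_i$ by $G_iG^{-1}$ shows that $I(G_1,\dots,G_j)\subset W'G$ almost everywhere. The space $\bigcap_GW'G$ is proper and invariant, and is already the intersection of finitely many of its terms. So $I(G_1,\dots,G_j)\subset V'$ almost everywhere, contrary to hypothesis.

Hence for each $j\le k$, either $\delta_j=c$ or $\delta_j\ge\delta_{j+1}+1$. This gives $\delta_j\ge\min\{c,k+1-j\}$. Finally $\dim W=t_1\ge\delta_1+\dots+\delta_k$. □

**Theorem 1** *Let $g$ be a shape that is not normal, and let $k\ge k_0$. Then almost every $k$-component mixture of shape $g$ is rigid, and hence locally determined.*

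**proof:** It suffices to take $k=k_0$. If the conclusion fails, proposition 1 shows that $\bigcap_iUG_i\ne0$ on a set of positive measure, and hence almost everywhere. The greatest degree in this intersection has an a.e. value $p\ge1$. Then Eq. 5 applies to $W=U\cap P_p$, with $c$ its codimension in $P_p$.

If $p=1$, proposition 2 gives $c\ge1$. Then $d-1\ge\dim W\ge k\ge d$, which is impossible.

If $p=2$, proposition 3 gives $c\ge2$. Then $D-2\ge\dim W\ge2k-1\ge D-1$, which is also impossible.

So $p\ge3$. Since $\dim W\le d^2+d$,

$$c\ge\binom{d+3}{3}-1-d^2-d=\frac{d(d^2+5)}6.$$

The right side is an integer no smaller than $D/2$. For $d\ge2$ we thus have $c\ge k$, and Eq. 5 becomes

$$k(k+1)/2\le\dim W\le d^2+d. \tag{6}$$

For $d\ge3$ we have $k\ge3d/2$, which violates Eq. 6. Two dimensions remain.

Let $d=1$, so that $k=2$. Eq. 5 gives $2\ge\dim W\ge1+\min\{c,2\}$. Thus $c=1$, $\dim W=2$ and $p=3$. Now $T=W$, so $\phi'$ and $x\phi'$ are polynomials of degree at most three. Then $\phi$ has degree at most three, and integrability makes it quadratic, a contradiction.

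Let $d=2$, so that $k=3$. Eq. 6 gives $\dim W=6$ and $T=W$. Since $T$ contains the $\partial_j\phi$ and $x\cdot\nabla\phi$, the function $\phi$ is a polynomial of degree $p$. Its leading form $F$ is nonnegative by integrability, so $p\ge4$.

The image of $W$ in the $(p+1)$-dimensional space $P_p/P_{p-1}$ is spanned by the four forms $x_i\partial_jF$. Proposition 4 applies to this image, and codimension two or more would force its dimension to be at least five. So $p=4$ and the four forms are independent. It follows that $\partial_1F,\partial_2F$ are independent as well. The span $T_F$ of these six forms is then the limit of $T$ under the dilations $x\mapsto\lambda x$, as $\lambda\to\infty$.

For three six-dimensional subspaces of $P_4$, having a nonzero intersection is a closed condition. It therefore holds for all triples $TG_i$, and then for all triples $T_FG_i$. Take translations to three noncollinear points, and let $u\ne0$ lie in the intersection.

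Each $\partial_ju$ has degree at most three and a double zero at each of the points. So it vanishes on the three lines $\ell_i=0$ that join them. Hence $\nabla u=\ell_1\ell_2\ell_3\,w$ for a constant vector $w\ne0$. Then $u$, and with it $\ell_1\ell_2\ell_3$, is constant in the direction orthogonal to $w$. This is impossible because the lines are not parallel. □

We now pass from local to global uniqueness. Paying one extra component for this step is a familiar device in algebraic identifiability problems (see [2]). Here no algebraic structure is available, so we argue directly.

**Theorem 2** *If almost every $k$-component mixture of shape $g$ is rigid, then almost every mixture of shape $g$ with more than $k$ components is determined. In particular, for every non-normal shape, almost every mixture with more than $k_0$ components is determined.*

**proof:** We first show that a.e. point of $M^k$ has a countable fiber. Let $N=k\dim M$, and let $C$ be the null set of mixtures that are not rigid. Cover its complement by countably many open sets $O$, each with a linear map $\lambda:\mathcal D^{k-1}\to\mathbb R^N$ built from test functions, such that $\lambda\Phi|_O$ is a diffeomorphism onto its image.

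The map $\lambda\Phi$ is smooth on all of $M^k$, so $\lambda\Phi(C)$ is null. Hence a.e. point of $O$ has a fiber that misses $C$. Every point of such a fiber is isolated, so the fiber is countable.

Next fix $h\ne0$ in $\mathcal D$. We show that $Z_h=\{f\in M:f+h\in M\}$ is null. Consider the solutions of $f'-f=h$ in $M\times M$. At a solution with $T_f\ne T_{f'}$, the differential of $f'-f$ has a kernel of dimension less than $\dim M$. Finitely many test functions then confine the nearby solutions to a submanifold of that dimension. Countably many such submanifolds suffice, and their projections to $M$ are null.

So $T_f=T_{f+h}$ for a.e. $f\in Z_h$. For these $f$ and every affine field $X$,

$$Xh=X(f+h)-Xf\in T_f.$$

If $Z_h$ had positive measure, some $k$ of these points would form a rigid mixture, giving $Xh=0$ in $\mathcal D$ for all $X$. Then $\partial_ih$ and $x_i\partial_ih$ would both be constant for each $i$, forcing $h=0$.

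Now for a.e. $(f_1,\dots,f_k)$, only countably many tilts $h\ne0$ keep every $f_i+h$ in $M$. Almost every $f_{k+1}$ avoids all the corresponding sets $Z_h$. The set of undetermined mixtures is a projection of a locally closed set, hence measurable, and Fubini's theorem shows that it is null. Further components only restrict the tilt further. □

Every normal mixture admits all small quadratic tilts, so it is never locally determined. The conclusion of theorem 1 therefore holds *if and only if* the shape is not normal.

Many familiar shapes need far fewer than $k_0$ classes.

**Proposition 5** *Suppose that $\log g(x)=o(|x|)$ as $|x|\to\infty$, or that $g$ is elliptical and not normal. Then almost every two-component mixture is rigid, and almost every mixture with three or more components is determined.*

**proof:** By theorem 2 we need only treat two components, and by proposition 1 we are done if $U=0$. In the first case, if $X\phi\in P$ then Eq. 2 makes $\phi e^{tX}-\phi$ a polynomial of sublinear growth. So it is constant, and $U=0$.

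In the second case theorem 1 covers $d=1$. Assume $d\ge2$ and $\phi(x)=\psi(r)$ with $r=|x|$. Suppose $X\phi=\pi$ is a nonconstant polynomial. The quadratic $q=x\cdot X(x)$ is then nonzero. It vanishes at $0$, so it does not vanish identically on any sphere about $0$. By Eq. 2, $\psi$ is differentiable for $r>0$, and $q\,\psi'(r)/r=\pi$.

Restricting to a line through $0$ shows that $\psi'(r)/r=a(r^2)/b(r^2)$ with coprime polynomials $a,b$. Then $b(|x|^2)$ divides $q$. So $b(r^2)$ is constant or proportional to $r^2$, and the latter would make $\phi$ singular at $0$. Thus $\phi=\Psi(|x|^2)$ for a polynomial $\Psi$ of degree $m\ge2$, and

$$T=\{\Psi'(|x|^2)\,q:\ \deg q\le2,\ q(0)=0\}.$$

If rigidity failed on a set of positive measure, the dilation argument in theorem 1 would give, for $v\ne0$,

$$|x|^{2m-2}q=|x-v|^{2m-2}\tilde q+\beta,\qquad q\ne0,\quad q(0)=\tilde q(v)=0,$$

with $q,\tilde q$ quadratic and $\beta$ constant. Along the line through $0$ and $v$, the derivative of this polynomial has degree at most $2m-1$ and at least $4m-4$ zeros. So it vanishes, and $\beta=0$. Then $|x-v|^2$ divides $q$, which contradicts $q(0)=0$. □

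## 4 The Limits of Rigidity

We now show that the number of classes in theorem 1 cannot be reduced. For $d=1$ there is nothing to prove. Let $d\ge2$, write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and take

$$\phi(y,z)=\tfrac12|y|^2+z^4+\epsilon z. \tag{7}$$

For small $q\in P_2$, completing the square in $y$ gives

$$\tfrac12|y|^2+q(y,z)=\tfrac12|y'|^2+az^2+bz+\text{const}.$$

Here $(y,z)\mapsto(y',z)$ is an invertible affine map that depends smoothly on $q$. Write $\tau(q)=(a,b)$. If $\tau(q)=0$, then $\phi+q\in M$.

Minimizing over $y$ shows that $az^2+bz=q(0,z)+O(|q|^2)$ modulo constants. So the kernel of $d\tau$ at $0$ is the space $W$ of quadratics constant on the $z$-axis. It has codimension two in $P_2$. It lies in $T$, because its elements have the form $\sum_jy_j\ell_j(x)$ with $\ell_j$ affine.

For a mixture with components $\phi G_i$, define near $0\in P_2$

$$\Theta(q)=\big(\tau(qG_1^{-1}),\dots,\tau(qG_k^{-1})\big)\in\mathbb R^{2k}.$$

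This map does not depend on $\epsilon$, and the kernel of its differential at $0$ is $\bigcap_iWG_i$. Let $t_k$ be the a.e. dimension of that kernel, with $t_0=D$. Theorem 1 gives $t_{k_0}=0$. By the first paragraph of the proof of proposition 4, the successive drops in $t_k$ are at most two and do not increase. Since $2k_0\le D+1$, all of them equal two, except that the last is one when $D$ is odd. Thus $\Theta$ is a submersion at $0$ for a.e. mixture whenever $2k\le D$.

If $2k<D$, then $\Theta^{-1}(0)$ is a manifold of dimension $D-2k$ near $0$. Its points $q$ give distinct class-equivalent mixtures, with components $\phi G_i+q$.

If $2k=D$, then $\Theta$ is a local diffeomorphism. Its image contains a fixed ball about $0$ for all mixtures in some nonempty open set. For small $\epsilon\ne0$ we can therefore solve $\tau(qG_i^{-1})=(0,-2\epsilon)$ for all $i$ at once. The solution $q$ is nonzero, and

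$$\phi+qG_i^{-1}=\tfrac12|y'|^2+z^4-\epsilon z=\phi(y',-z)\in M.$$

So $q$ tilts the mixture to a different, class-equivalent one. We have proved the following.

**Theorem 3** *Let $d\ge2$, and let $g\propto e^{-\phi}$ with $\phi$ as in Eq. 7.*

1. *If $2\le k<k_0$, then almost every $k$-component mixture of shape $g$ lies in a $(D-2k)$-dimensional family of class-equivalent mixtures, and is not locally determined.*
2. *If $D$ is even and $\epsilon\ne0$ is small, then a nonempty open set of $k_0$-component mixtures of shape $g$ are not determined.*

Positivity of the shape cannot be dropped from theorem 1. Consider the continuous density $xe^{-x}$ on $x>0$, extended by zero. Multiplying any of its affine images by $e^{\theta x}$, with $\theta$ small, and renormalizing only changes the scale. Its mixtures are therefore degenerate for every $k$. Nor can "almost every" be dropped, since a mixture with identical components has constant class functions.

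## 5 Concluding Remarks

Theorem 2 supplies a converse to the relocation theorem of [8]. Suppose a shape has a mean, and that for some $k>k_0$ every $k$-component mixture is class equivalent to one with its means in a fixed bounded set. Then the shape is normal. So for any other such shape, no scheme that forms the means as convex combinations of a fixed dataset can express all class functions.

Non-normal shapes gain something in return. Let labels follow the class functions of a determined mixture, and let observations be drawn from any distribution of full support, however biased. The expected *a posteriori* log-likelihood then has that mixture as its only maximizer. At the population level, the MMI criterion recovers the entire generative model.

Two questions remain open. When $d=1$ or $d\equiv2,3\pmod4$, we do not know whether uniqueness for all non-normal shapes needs $k_0$ or $k_0+1$ classes. We have also taken the shape as known, and it would be interesting to learn whether the class functions determine it as well.
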